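# Lower Bounds on the Randomness Needed by the Multiple Importance Sampling Scheme N2

Claude

*Autonomous unpublished manuscript*

*Abstract*: The multiple importance sampling scheme N2 visits $N$ proposal densities in random order and weights each sample by the mixture of the proposals still available. Mukerjee and Elvira (2022) found its variance for a uniformly random order and placed it between those of the standard scheme N1 and the balance heuristic N3. They also showed that a fixed order causes bias. We determine how far uniformity can be relaxed when the weights are left unchanged. For generic proposals, N2 is unbiased for all integrands exactly when the order is min-wise independent, which takes $2^{N+o(N)}$ orders. Retaining the variance formula as well takes $3^{N+o(N)}$ orders, and no unbiased law improves on the formula for all integrands. With $M=e^{o(N)}$ orders, the least worst-case relative bias for nonnegative integrands is $(N/M+M^{-1/2})(MN)^{o(1)}$. Finally, both variance inequalities can fail under unbiased laws. The variance can exceed that of N1 by a factor of order $N$, and can approach half that of N3. Neither the order $N$ nor the constant one half can be improved.

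## 1. Introduction

Importance sampling approximates an integral by a weighted average of draws from a proposal density. In multiple importance sampling (MIS) there are several proposals, and one must decide both how to select them and how to weight the draws (Veach and Guibas, 1995; Owen and Zhou, 2000). Elvira et al. (2019) organized these choices into six schemes. Three of them, N1, N2 and N3, use each of $N$ proposals exactly once. Of these three, only N2 depends on the order of use.

Mukerjee and Elvira (2022) showed that this dependence matters in two ways. Under a deterministic order, N2 is in general biased. Under a uniformly random order, its variance contains a between-order term that had been overlooked. They derived the correct variance and proved, for every $N$, that it lies between the variances of N3 and N1. Their work thus covers the two extremes of one order and $N!$ equally likely orders. It leaves open how much randomness the conclusions need, and whether another law for the order could improve them.

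Related questions have been studied for randomized algorithms. Broder et al. (2000) introduced min-wise independent permutations and bounded the number of permutations that they require; see also Matoušek and Stojaković (2003) and Alon et al. (2007). Closest to our setting, Knudsen and Thorup (2018) showed that min-wise independence is necessary and sufficient for the backwards analysis of an incremental algorithm with arbitrary costs. They also showed that a constant-factor approximation still needs exponentially many permutations. Those results concern expectations. In MIS, the costs must come from an integrand, and the variance is of central interest.

The present work gives lower bounds for N2 together with matching or nearly matching constructions. First, for any one generic set of proposals, we characterize the laws that make N2 unbiased and those that also preserve its variance. The smallest numbers of orders are $2^{N+o(N)}$ and $3^{N+o(N)}$, respectively. Next, we find the least worst-case relative bias attainable with $M$ orders, up to a logarithmic factor when $M$ is polynomial in $N$ and up to $(MN)^{o(1)}$ when it is subexponential. Finally, we show that unbiasedness does not protect the variance ordering. An unbiased law can make N2 inconsistent although all importance ratios are bounded. On other problems, an unbiased law can make N2 better than the balance heuristic, by any factor less than two but no more.

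## 2. Selection strategies

Let $N\ge2$, and let $q_1,\dots,q_N$ be positive probability densities on a space $\mathcal X$. We estimate $I=\int u(x)dx$ for $u$ in the linear space
$$\mathcal L=\Big\{u:\int u^2/q_i<\infty,\ i=1,\dots,N\Big\}.$$
All variances below are then finite. For a nonempty $a\subseteq\{1,\dots,N\}$, put $\xi_a=|a|^{-1}\sum_{i\in a}q_i$, and let $\psi=\xi_{\{1,\dots,N\}}$.

An *order* is a permutation $j=(j_1,\dots,j_N)$ of $(1,\dots,N)$. A selection strategy is a law $P$ for $j$, and it *uses* the orders that have positive probability. The uniform law is denoted by $U$. It is convenient to count from the end, so we write
$$i_k=j_{N-k+1},\qquad a_k=\{i_1,\dots,i_k\}.$$
Thus $i_k$ is the index selected when the $k$ indices in $a_k$ remain.

Let $Y_i\sim q_i$, $i=1,\dots,N$, be independent of each other and of $j$. The three estimators are
$$\hat I_{N1}=\frac1N\sum_{i=1}^N\frac{u(Y_i)}{q_i(Y_i)},\qquad \hat I_{N2}=\frac1N\sum_{k=1}^N\frac{u(Y_{i_k})}{\xi_{a_k}(Y_{i_k})},\qquad \hat I_{N3}=\frac1N\sum_{i=1}^N\frac{u(Y_i)}{\psi(Y_i)}.\tag{1}$$
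As in Example 1 of Mukerjee and Elvira (2022), the weights in (1) stay the same when $P$ changes. One could instead divide by the conditional mixture under $P$, but that is a different estimator, which reduces to N1 for a fixed order.

A *move* is a pair $e=(a,i)$ with $i\in a$. The order $j$ makes the $N$ moves $(a_k,i_k)$. Let $p(e)$ be the probability of making $e$, and $p(e,e')$ that of making both $e$ and $e'$. Write $p_U$ for these probabilities under $U$. The law $P$ is *min-wise independent* if, for every nonempty set of indices, each member is equally likely to be the first one selected.

We need two known results. The first consists of Theorems 1 and 2 of Mukerjee and Elvira (2022).

**Proposition 1**. *Under $U$, $E(\hat I_{N2})=I$,*
$$\operatorname{var}_U(\hat I_{N2})=\frac1{N^2}\sum_{k=1}^N\binom Nk^{-1}\sum_{|a|=k}\int\frac{u^2}{\xi_a}-\frac{I^2}{N},\tag{2}$$
*and*
$$\operatorname{var}(\hat I_{N1})\ge\operatorname{var}_U(\hat I_{N2})\ge\operatorname{var}(\hat I_{N3}).\tag{3}$$

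In the second, the equivalence is from Proposition 1 of Knudsen and Thorup (2018), and the counts follow from Broder et al. (2000).

**Proposition 2**. *The following are equivalent:*

(i) *$P$ is min-wise independent;*

(ii) *for each $a$, $p(a,i)$ is the same for all $i\in a$;*

(iii) *$p(e)=p_U(e)$ for every move $e$.*

*Every such law uses at least $2^{N-1}$ orders, and some such law uses at most $N2^{N-1}$.*

## 3. Unbiasedness and the variance formula

If the proposals are identical, the order is irrelevant, so a lower bound needs some condition on them. Call $q_1,\dots,q_N$ *generic* if no nonzero homogeneous polynomial vanishes at $(q_1(x),\dots,q_N(x))$ for almost all $x$.

For instance, normal densities with unit variance are generic if their means are linearly independent over the rationals, and hence for almost every choice of means. Indeed, apart from a positive factor, a homogeneous polynomial in these densities is a linear combination of exponentials with distinct rates.

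Our first theorem is proved, like the others, in the appendix.

**Theorem 1**. *If $P$ is min-wise independent, then $E_P(\hat I_{N2})=I$ for all proposals and all $u\in\mathcal L$. Conversely, if $E_P(\hat I_{N2})=I$ for one generic set of proposals and all $u\in\mathcal L$, then $P$ is min-wise independent.*

By Proposition 2, the least number of orders giving unbiasedness is therefore $2^{N+o(N)}$. Now consider the decomposition
$$\operatorname{var}_P(\hat I_{N2})=E_P\{\operatorname{var}(\hat I_{N2}\mid j)\}+\operatorname{var}_P\{E(\hat I_{N2}\mid j)\}.\tag{4}$$
The first term depends only on the numbers $p(e)$, so it is common to all min-wise independent laws. The second is the term restored by Mukerjee and Elvira (2022), and it involves pairs of moves. The relevant condition is
$$p(e,e')=p_U(e,e')\quad\text{for all distinct moves }e,e'.\tag{5}$$

**Theorem 2**. *Let $P$ be min-wise independent.*

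(a) *If (5) holds, then $\operatorname{var}_P(\hat I_{N2})$ equals (2) for all proposals and all $u\in\mathcal L$.*

(b) *If (5) fails, then for every generic set of proposals, $\operatorname{var}_P(\hat I_{N2})$ is larger than (2) for some $u\in\mathcal L$ and smaller for another.*

(c) *Every law satisfying (5) uses at least $2\cdot3^{N-2}$ orders. Some min-wise independent law satisfying (5) uses at most $N(N-1)3^{N-2}$.*

Thus the $N!$ orders in Proposition 1 can be reduced to $3^{N+o(N)}$, and no further. Moreover, for generic proposals, an unbiased law that is never worse than $U$ is never better than $U$.

## 4. Bias under a limited number of orders

We now ask how much bias is unavoidable with fewer orders. Let
$$\beta(P)=\sup\,|E_P(\hat I_{N2})-I|/I,$$
where the supremum is over all proposals and all nonnegative $u\in\mathcal L$ with $I>0$. Let $\beta(N,M)$ be the infimum of $\beta(P)$ over laws that use at most $M$ orders, with arbitrary probabilities.

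**Theorem 3**. *For all $N\ge2$ and $M\ge1$,*
$$\frac N{32M}-\frac1{4N}\le\beta(N,M)\le\frac{8N\log N}{M}+48\sqrt{\frac{\log N}{M}}.\tag{6}$$
*Also, for every positive integer $s$ with $\binom{\lfloor(N-1)/2\rfloor}{s}\ge2M$,*
$$\beta(N,M)\ge\frac1{24(2s+1)8^s\sqrt M}.\tag{7}$$

To compare these bounds, note that the left side of (6) is at least $N/(64M)$ when $M\le N^2/16$. For larger $M$, we have $N/M\le4/\sqrt M$.

If $M\le N^c$ for a constant $c$, then $s=\lfloor c\rfloor+1$ is allowed for large $N$. Hence $\beta(N,M)$ is of order $N/M+M^{-1/2}$, up to a factor $O(\log N)$.

More generally, suppose $\log M=o(N)$. The least admissible $s$ is then $o(N)$, and the inequality $\binom nr\ge(n/r)^r$ with $r=s-1$ gives $s=1+o(\log 2M)$. Therefore
$$\beta(N,M)=\big(N/M+M^{-1/2}\big)(MN)^{o(1)}\qquad(N\to\infty).\tag{8}$$
The upper bound comes from $M$ independent uniform orders. So, apart from the last factor in (8), no design of subexponential size improves on sampling the orders at random.

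## 5. Variance under unbiased selection

We now turn to (3). The next theorem shows what remains of these inequalities under unbiasedness alone.

**Theorem 4**. *For every min-wise independent $P$, all proposals and all $u\in\mathcal L$,*
$$N\operatorname{var}(\hat I_{N1})\ge\operatorname{var}_P(\hat I_{N2})\ge\frac{N+1}{2N}\operatorname{var}(\hat I_{N3}).$$

The following example shows that a factor of order $N$ is needed on the left.

**Example 1**. Let $N$ be a multiple of 3, and split the indices into the triples $\{1,2,3\},\{4,5,6\},\dots$. Write $i^+$ and $i^-$ for the cyclic successor and predecessor of $i$ in its triple. Divide $\mathcal X=[0,1]$ into intervals $C_1,\dots,C_N$ of equal length, and take
$$u=1,\qquad q_i=\tfrac14\big(1+N\,1_{C_i}+2N\,1_{C_{i^-}}\big).$$
All importance ratios are at most 4, so $\operatorname{var}(\hat I_{N1})\le3/N$.

Let $P^+$ be uniform over the orders in which every triple appears within $i_1,\dots,i_N$ in an arrangement of the form $(i^-,i,i^+)$, not necessarily consecutively. Define $P^-$ likewise with $(i^+,i,i^-)$, and let $P=(P^++P^-)/2$.

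Under each of $P^+$, $P^-$ and $U$, the positions are allotted to the triples uniformly, and the triples are then arranged independently. Under all three laws, the set formed by the first one or the first two members of a triple is uniform, and so is its last member. The first two members form a specified ordered pair with probability $1/6$ under $U$, and with probability $1/3$ or $0$ under $P^\pm$. Hence
$$p^\pm(a,i)=\{1\pm\chi(a,i)\}\,p_U(a,i).$$
Here $\chi(a,i)$ is $1$ if $a$ meets the triple of $i$ in $\{i^-,i\}$, is $-1$ if it does so in $\{i,i^+\}$, and is $0$ otherwise. By Proposition 2, $P$ is min-wise independent.

By symmetry, all the intervals contribute equally to $E_{P^\pm}(\hat I_{N2})$. On $C_1$, the proposals are proportional to $(1+N,1+2N,1,\dots,1)$, so the terms in $\chi$ cancel within every triple except the first. It follows that $E_{P^\pm}(\hat I_{N2})=1\pm\delta$, where
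$$\delta=\frac1N\sum_{k=1}^N\pi_k\Big(\frac N{k+3N}-\frac{2N}{k+2N}+\frac N{k+N}\Big),\qquad \pi_k=\frac{k(k-1)(N-k)}{N(N-1)(N-2)}.$$
Here $\pi_k$ is the probability that $a_k$ meets the first triple in a specified pair. The expression in parentheses equals $2N^3/\{(k+N)(k+2N)(k+3N)\}\ge1/12$, and $\sum_k\pi_k=(N+1)/12$. So $\delta>1/144$, and
$$\operatorname{var}_P(\hat I_{N2})\ge\delta^2>144^{-2}.$$
As $0\le\hat I_{N2}\le4$, this unbiased estimator does not converge to $I$ in probability as $N\to\infty$. □

In the other direction, a law chosen to suit the problem can remove almost all of the second term in (4).

**Theorem 5**. *For every $\varepsilon>0$ and all sufficiently large $N$, there are piecewise constant proposals on $[0,1]$ and a min-wise independent law $P$ such that, for $u=1$,*
$$\operatorname{var}_P(\hat I_{N2})<(\tfrac12+\varepsilon)\operatorname{var}(\hat I_{N3}).$$

By Theorems 4 and 5, the infimum of $\operatorname{var}_P(\hat I_{N2})/\operatorname{var}(\hat I_{N3})$ over all $N$, all problems and all min-wise independent laws is exactly $1/2$.

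Theorem 5 also has a consequence for the uniform law. The first term in (4) is the same under $P$ and $U$, so it can be close to half of $\operatorname{var}(\hat I_{N3})$. As Mukerjee and Elvira (2022) pointed out, this term is what Elvira et al. (2019) reported as the variance of N2. Without the correction, the second inequality in (3) would therefore be false for large $N$.

We do not know whether the logarithms in (6) are necessary, or how $\beta(N,M)$ behaves when $M=c^N$ with $1<c<2$. The best constant multiplying $N$ in Theorem 4 is also open.

## Appendix: Proofs of theorems

Throughout, $S_a(z)=\sum_{i\in a}z_i$ for $z\in\mathbb R^N$, and $q=(q_1,\dots,q_N)$.

***Proof of Theorem 1***. For a move $e=(a,i)$, let $\mu_e=\int u\,(q_i/\xi_a-1)$. By (1),
$$E(\hat I_{N2}\mid j)=I+\frac1N\sum_{k=1}^N\mu_{(a_k,i_k)}.\tag{A.1}$$
The vector $\mu=(\mu_e)$ lies in
$$H=\Big\{c:\sum_{i\in a}c_{(a,i)}=0\text{ for every }a\Big\}=\bigoplus_aH_a,$$
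where $H_a$ consists of the vectors in $H$ supported on the moves with set $a$.

<u>Step 1</u> (all of $H$ is attained) For generic proposals, we show that the linear map $u\mapsto\mu$ takes $\mathcal L$ onto $H$. Let $c\in H$ be orthogonal to its range, and put $L_a(z)=\sum_{i\in a}c_{(a,i)}z_i$. The bounded function
$$f=\sum_a|a|\,L_a(q)/S_a(q)$$
satisfies $\int uf=0$ for all $u\in\mathcal L$. Taking $u=f\min_iq_i$ gives $f=0$ almost everywhere. By genericity, the homogeneous polynomial
$$\sum_a|a|\,L_a\prod_{b\ne a}S_b$$
is identically zero. The linear form $S_a$ is irreducible and divides no $S_b$ with $b\ne a$, so it divides $L_a$. Thus $c_{(a,i)}$ is constant in $i$. Since $c\in H$, we get $c=0$.

<u>Step 2</u> (the bias) By (A.1), the bias is $N^{-1}\sum_ep(e)\mu_e$. This vanishes for all $\mu\in H$ if and only if $p(a,i)$ is constant in $i$ for each $a$. Step 1 and Proposition 2 complete the proof. □

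***Proof of Theorem 2***.

<u>Step 1</u> (a quadratic form) For $\mu\in H$, let $D_P(\mu)=\sum_{e\ne e'}p(e,e')\mu_e\mu_{e'}$. Under $U$, given the earlier moves, the next index is uniform over those remaining. Hence $D_U=0$ on $H$; this is the vanishing of covariances found by Mukerjee and Elvira (2022). By (4), (A.1) and Proposition 2,
$$\operatorname{var}_P(\hat I_{N2})-\operatorname{var}_U(\hat I_{N2})=D_P(\mu)/N^2.\tag{A.2}$$
This proves (a).

<u>Step 2</u> (a form of one sign forces (5)) Suppose that, for some generic proposals, (A.2) does not take both signs. By Step 1 of the previous proof, $D_P$ is semidefinite on $H$. It vanishes on each $H_a$, because no order makes two moves with the same set. By the Cauchy–Schwarz inequality, its bilinear form vanishes on $H_a\times H_b$ for all $a,b$.

Fix a move $e=(a,i)$, a set $b\subseteq a\setminus\{i\}$, and $l,l'\in b$. Apply the bilinear form to the differences of unit vectors
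$$1_{(a,i)}-1_{(a,l)}\in H_a,\qquad 1_{(b,l)}-1_{(b,l')}\in H_b.$$
An order that makes the move $(a,l)$ makes no move with set $b$, since $l$ has been removed. Therefore
$$p\{e,(b,l)\}=p\{e,(b,l')\}.$$
So, conditionally on $e$, the order of $a\setminus\{i\}$ satisfies (ii) of Proposition 2, and hence (iii). As $p(e)=p_U(e)$, we obtain $p\{e,(b,l)\}=p_U\{e,(b,l)\}$. Every pair of distinct moves that can occur together has this form, so (5) holds. This proves (b).

<u>Step 3</u> (counting) A pair as in Step 2 is specified by choosing $i\ne l$ and placing each other index in $b$, in $a\setminus b$, or outside $a$. There are thus $N(N-1)3^{N-2}$ such pairs, and all have positive probability under (5). One order makes $N(N-1)/2$ of them, which gives the lower bound in (c).

The vector of their probabilities under $U$ is a nonnegative combination of the incidence vectors of the orders. By Carathéodory's theorem for cones, at most $N(N-1)3^{N-2}$ orders are needed in this combination. Summing all coordinates shows that the coefficients add to one. The resulting law satisfies (5). It is min-wise independent because $\sum_{e'\ne e}p(e,e')=(N-1)p(e)$. □

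***Proof of Theorem 3***. Write $\beta=\beta(P)$.

<u>Step 1</u> (reduction to rankings) For a positive vector $z$, put
$$R(z)=E_P\sum_{k=1}^N k\,z_{i_k}/S_{a_k}(z).$$
Then $E_P(\hat I_{N2})=N^{-1}\int u\,R(q)$, and
$$N\beta=\sup_z|R(z)-N|.\tag{A.3}$$
To see that every $z$ is attained, scale it so that $0<z_i<1$. Take $q_i=z_i$ on $[0,1]$, $q_i=1-z_i$ on $(1,2]$, and $u=1_{[0,1]}$.

Let $K_i$ be the position of $i$ in $i_1,\dots,i_N$, and let $T_B=\min_{i\in B}K_i$, with $T_\emptyset=N+1$. Define
$$t(B)=E_P(T_B),\qquad g(i,B)=E_P\big(K_i\,1\{K_i<T_B\}\big)\quad(i\notin B).$$
For a ranking $\tau=(\tau_1,\dots,\tau_N)$ of the indices, let $B_r=\{\tau_1,\dots,\tau_r\}$. Fix $0\le r\le N$, set $z_{\tau_l}=\epsilon^{\min(l,r+1)}$, and let $\epsilon\to0$.

For $k<T_{B_r}$, the $k$th summand in $R(z)$ equals 1. For $k\ge T_{B_r}$, it tends to $k$ if $i_k$ is the top-ranked member of $a_k$, and to 0 otherwise. Hence (A.3) gives
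$$\Big|\sum_{l=1}^rg(\tau_l,B_{l-1})+t(B_r)-1-N\Big|\le N\beta.\tag{A.4}$$

<u>Step 2</u> (separating the terms) Let $\tilde g$ and $\tilde t$ be $g$ and $t$ minus their values under $U$. Since $\beta(U)=0$,
$$\Big|\sum_{l=1}^r\tilde g(\tau_l,B_{l-1})+\tilde t(B_r)\Big|\le N\beta.\tag{A.5}$$
Fix a nonempty $B$. For $1\le r\le|B|$, let $\omega_r$ be the average of $\tilde t$ over the $r$-subsets of $B$. Put $\Omega_r=\sum_{l\le r}\omega_l/l$, with $\Omega_0=0$.

For every nonempty $B'$, we have $\sum_{i\in B'}\tilde g(i,B'\setminus\{i\})=\tilde t(B')$. Averaging (A.5) over the rankings that list $B$ first therefore gives
$$|(r+1)\Omega_r-r\Omega_{r-1}|=|\Omega_r+\omega_r|\le N\beta.$$
Telescoping yields $|\Omega_r|\le N\beta$, and so $|\omega_r|\le2N\beta$. Taking $r=|B|$ gives the first bound in
$$|\tilde t(B)|\le2N\beta,\qquad|\tilde g(i,B)|\le6N\beta.\tag{A.6}$$
The second follows by subtracting consecutive instances of (A.5). Both also hold for $B=\emptyset$.

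<u>Step 3</u> (the lower bound in (6)) Suppose $P$ uses at most $M$ orders. Let $\tau$ be an order with probability at least $1/M$, and take $r=\lfloor N/2\rfloor$. On the event $j=\tau$, we have $K_{\tau_l}=N-l+1<T_{B_{l-1}}$ for all $l$. Hence
$$\sum_{l>r}g(\tau_l,B_{l-1})\ge\frac{(N-r)(N-r+1)}{2M}\ge\frac{N^2}{8M}.$$
By (A.4), used at $r$ and at $N$, the left side is at most $2N\beta+t(B_r)-1$. Also, $E_U(T_{B_r})=(N+1)/(r+1)\le2$. So (A.6) gives $N^2/(8M)\le4N\beta+1$, as required.

<u>Step 4</u> (the lower bound (7)) We use a rank argument, a method familiar from lower bounds for min-wise independence (Matoušek and Stojaković, 2003; Alon et al., 2007).

Form $\lfloor(N-1)/2\rfloor$ disjoint pairs from $1,\dots,N-1$, and let $x_i=1\{K_N<K_i\}$. For a collection $J$ of $s$ pairs, put
$$\phi_J=\prod_{(i,i')\in J}(x_i-x_{i'}).$$
Choose $2M$ distinct collections, and define the $2M\times2M$ matrix
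$$G_P(J,J')=N^{-1}E_P(K_N\phi_J\phi_{J'}).$$
It has rank at most $M$. Each product $\phi_J\phi_{J'}$ is a sum of $4^s$ terms of the form $\pm1\{K_N<T_B\}$. By (A.6), every entry of $G_P-G_U$ is at most $6\cdot4^s\beta$ in absolute value.

Interchanging the two indices of a pair in $J\setminus J'$ shows that $G_U(J,J')=0$ for $J\ne J'$. Reversing the order preserves $\phi_J^2$ and replaces $K_N$ by $N+1-K_N$. Generating $U$ by independent uniform times, we find that every diagonal entry of $G_U$ is
$$\kappa=\frac{N+1}{2N}\int_0^1\{2v(1-v)\}^sdv=\frac{N+1}{2N}\cdot\frac{2^s}{(2s+1)\binom{2s}s}\ge\frac{2^{-s}}{2(2s+1)}.$$
Thus $-\kappa$ is an eigenvalue of the symmetric matrix $G_P-G_U$ with multiplicity at least $M$. Comparing with the sum of its squared entries,
$$M\kappa^2\le(2M)^2(6\cdot4^s\beta)^2.$$
This is (7).

<u>Step 5</u> (the upper bound) Rank the indices by increasing values of independent exponential variables with rates $z_i$. By the standard property of this race, $i$ is the top-ranked member of $a$ with probability $z_i/S_a(z)$. So $R(z)$ is an average over $\tau$ of $\sum_{l=1}^Ng(\tau_l,B_{l-1})$, and by (A.3),
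$$\beta\le\max_\tau\sum_d|E_P(D_{d,\tau})-E_U(D_{d,\tau})|.\tag{A.7}$$
Here $d$ runs over the nonnegative integers with $2^d\le N$, and
$$D_{d,\tau}=\frac1N\sum_{2^d\le l<2^{d+1},\ l\le N}K_{\tau_l}\,1\{K_{\tau_l}<T_{B_{l-1}}\}.$$
For a given $d$, there are at most $N^{2^{d+1}-1}$ distinct functions $D_{d,\tau}$.

Put $r=2^d-1$ and $n=T_{B_r}-1$. Let $\eta_k$ indicate that $i_k$ is top-ranked in $a_k$. Then
$$0\le D_{d,\tau}\le N^{-1}\sum_{k\le n}k\eta_k.$$
Under $U$, given $n$, the first $n$ indices are in uniformly random relative order. So the record indicators $\eta_1,\dots,\eta_n$ are independent, with means $1/k$. For $n\ge1$,
$$E_U\Big\{\exp\Big(\sum_{k\le n}k\eta_k/n\Big)\,\Big|\,n\Big\}\le\exp\Big\{\sum_{k\le n}\frac{\exp(k/n)-1}k\Big\}\le\exp\{\exp(1)-1\}<6.$$
Also, $U(n\ge k)\le(1-k/N)^r$, which gives
$$E_U\{(n/N)^2\}\le\int_0^12v(1-v)^rdv\le2\cdot4^{-d}.$$
Therefore, for every integer $\nu\ge2$,
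$$E_U(D_{d,\tau}^\nu)\le6\,\nu!\,E_U\{(n/N)^2\}\le(\nu!/2)\,v_d,\qquad v_d=24\cdot4^{-d}.$$

Let $P$ be the empirical law of $M$ independent draws from $U$. Under this moment condition, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that, for $y>0$,
$$|E_P(D_{d,\tau})-E_U(D_{d,\tau})|\le\sqrt{2v_dy/M}+y/M$$
with probability at least $1-2\exp(-y)$. Take $y=2^{d+2}\log N$. The total failure probability is at most $2\sum_dN^{-2^{d+1}-1}<1$. Hence, for some realization of $P$, (A.7) gives
$$\beta\le\sum_d\Big(2^{-d/2}\sqrt{\frac{192\log N}M}+\frac{2^{d+2}\log N}M\Big)\le48\sqrt{\frac{\log N}M}+\frac{8N\log N}M.\qquad\square$$

***Proof of Theorem 4***. Each summand of $\hat I_{N2}$ has the same law under $P$ as under $U$, and (2) is $N^{-2}$ times the sum of their variances. The Cauchy–Schwarz inequality gives $\operatorname{var}_P(\hat I_{N2})\le N\operatorname{var}_U(\hat I_{N2})$. The first inequality now follows from (3).

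For the second, let a subscript $i$ denote moments under $q_i$, and put
$$V(a)=\sum_{i\in a}\operatorname{var}_i\{u/S_a(q)\}.$$
Then $V(\{1,\dots,N\})=\operatorname{var}(\hat I_{N3})$, and the first term in (4) is $N^{-2}\sum_kk\,E_U\{V(a_k)\}$. It suffices to show that $E_U\{V(a_k)\}$ is nonincreasing in $k$. This follows once we verify that
$$\sum_{l\in a}V(a\setminus\{l\})\ge kV(a)\qquad(|a|=k\ge2).\tag{A.8}$$

<u>Step 1</u> (an identity) All indices now range over $a$. Write $S=S_a(q)$, $w_i=q_i/S$, $h=u/S$, and $h_l=u/(S-q_l)=h+w_lh_l$. For $i\ne l$, put
$$c_i=E_i(h),\qquad d_{il}=E_i(w_lh_l),\qquad\sigma_{il}^2=\operatorname{var}_i(w_lh_l),\qquad\gamma_{il}=\int Sw_iw_l<1.$$
For fixed $l$, we have $\sum_{i:i\ne l}q_ih_l=u$. This gives $\sum_{i:i\ne l}d_{il}=c_l$, and
$$\sum_{i\ne l}E_i(hw_lh_l)=\int uh=V(a)+\sum_lc_l^2.$$
Consequently,
$$\sum_{i\ne l}\operatorname{cov}_i(h,w_lh_l)=V(a)+\sum_{i\ne l}d_{il}(c_l-c_i).$$
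Expanding $\operatorname{var}_i(h+w_lh_l)$, we get
$$\sum_lV(a\setminus\{l\})=(k+1)V(a)+\sum_{i<l}\big\{\sigma_{il}^2+\sigma_{li}^2+2(d_{il}-d_{li})(c_l-c_i)\big\}.\tag{A.9}$$

<u>Step 2</u> (bounding the last sum) We have $d_{il}-d_{li}=\int Sw_iw_l(h_l-h_i)$ and $h_l-h_i=w_lh_l-w_ih_i$. Hence
$$(1-\gamma_{il})(d_{il}-d_{li})=\operatorname{cov}_i(w_l,w_lh_l)-\operatorname{cov}_l(w_i,w_ih_i).$$
Moreover,
$$\operatorname{var}_i(w_l)+\operatorname{var}_l(w_i)=\int Sw_iw_l(w_i+w_l)-2\gamma_{il}^2\le\gamma_{il}(1-\gamma_{il})^2.$$
By the Cauchy–Schwarz inequality, $(d_{il}-d_{li})^2\le\gamma_{il}(\sigma_{il}^2+\sigma_{li}^2)$. So each term in braces in (A.9) is at least $-\gamma_{il}(c_l-c_i)^2$. Finally,
$$\sum_{i<l}\gamma_{il}(c_l-c_i)^2=\int S\min_y\sum_iw_i(y-c_i)^2\le\sum_i\int q_i(h-c_i)^2=V(a).$$
This proves (A.8). □

***Proof of Theorem 5***. In the spirit of antithetic sampling, we keep the marginal laws of $m$ uniform order statistics but change their joint law, so that their fluctuations cancel in sums.

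<u>Step 1</u> (a coupling) Let $F_r(t)=\Pr\{\mathrm{Bin}(m,t)\ge r\}$. This is the distribution function of the $r$th smallest of $m$ independent uniform variables. Put $\theta=m^{-1/8}$ and $\ell=\lceil m^{3/4}\rceil$. For large $m$,
$$\theta\le F_r(t)\le1-\theta\quad\Longrightarrow\quad F_r(t)-F_{r+1}(t)>2/\ell.\tag{A.10}$$
Indeed, both binomial tails that start at $r$ then have mass at least $\theta$. By unimodality, $r$ is the most likely point of one of them. By Chebyshev's inequality, mass at least $\theta/2$ of that tail lies on at most $\sqrt{2m/\theta}+1$ integers. So the probability of $r$ is at least a constant multiple of $m^{-11/16}$, which gives (A.10).

Let $W_0,A_1,A_2,\dots$ be independent and uniform on $[0,1]$, and define
$$W_r=W_{r-1}+A_{\lceil r/\ell\rceil}/\ell\pmod1,\qquad V_r=\theta+(1-2\theta)|2W_r-1|.$$
Each $V_r$ is uniform on $[\theta,1-\theta]$, and $|V_{r+1}-V_r|\le2/\ell$. If $r'-r\ge2\ell$, then $V_r$ and $V_{r'}$ are independent, because a complete block of increments lies between them.

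On an independent event $\mathcal E$ of probability $2\theta$, replace all the $V_r$ by one common variable, uniform on $[0,\theta]\cup[1-\theta,1]$. Each $V_r$ is now uniform on $[0,1]$, so $Z_r=F_r^{-1}(V_r)$ has distribution function $F_r$.

Almost surely, $F_{r+1}(Z_r)<V_{r+1}$. This is clear on $\mathcal E$, and it follows from (A.10) off $\mathcal E$. Hence $Z_1<\dots<Z_m$.

<u>Step 2</u> (cancellation) For a fixed differentiable $f$ with $tf'(t)$ bounded on $(0,1)$, we claim that
$$\operatorname{var}\Big\{\sum_{r=1}^mf(Z_r)\Big\}=o(m).\tag{A.11}$$
The variable $-\log Z_r$ is distributed as a sum of independent exponentials with rates $r,\dots,m$. Its variance is at most $2/r$, and its fourth central moment is at most $9(2/r)^2$. As $f(t)$ is Lipschitz in $\log t$, the variable $Q_r=f(Z_r)-Ef(Z_r)$ satisfies $\|Q_r\|_4=O(r^{-1/2})$.

For $Q=\sum_rQ_r$, we thus have $\|Q\|_4=O(\sqrt m)$, and
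$$E(Q^21_{\mathcal E})\le\|Q\|_4^2\sqrt{2\theta}=o(m).$$
Since $E(Q)=0$, this also gives $E(Q\mid\mathcal E^c)=o(\sqrt m)$. By the independence noted in Step 1,
$$\operatorname{var}(Q\mid\mathcal E^c)\le4\ell\sum_rE(Q_r^2\mid\mathcal E^c)=O(\ell\log m)=o(m).$$
These three estimates prove (A.11).

<u>Step 3</u> (the law of the order) Let $N>m$, and call the indices $1,\dots,m$ special. Assign the times $Z_1,\dots,Z_m$ to them by an independent uniform bijection. Give the other indices independent uniform times. Let $i_1,\dots,i_N$ list all indices by increasing time, and let $P$ be the resulting law.

The law of the position of the $r$th special index in this list depends only on the law of $Z_r$. It is therefore the same as under $U$. Let $r_k$ be the number of special indices in $a_k$, and let $\zeta_k$ indicate that $i_k$ is special. The event $\{r_k\ge r\}$ says that this position is at most $k$, and $\{r_k=r,\ \zeta_k=1\}$ says that it equals $k$. So $(r_k,\zeta_k)$ has the same law as under $U$.

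Both $P$ and $U$ are invariant under relabelling within each of the two groups of indices. Hence $p(e)=p_U(e)$ for all $e$, and $P$ is min-wise independent.

<u>Step 4</u> (the proposals) Fix $0<\rho<1$, and put $\eta=\rho^2$. Take disjoint intervals $C_1,\dots,C_m\subset[0,1]$ of length $\rho/N$. Let $u=1$ and
$$q_i=\eta+(1-\eta)(N/\rho)1_{C_i}\quad(i\le m),\qquad q_i=1\quad(i>m).$$
The function $1/\xi_{a_k}$ is constant off the union of the intervals $C_i$ with $i\in a_k$, $i\le m$. On that union it is smaller by $\Delta_k=\Delta(k/N,r_k/k)$, where
$$\Delta(t,y)=\frac1{1-(1-\eta)y}-\frac{\rho t}{\rho t\{1-(1-\eta)y\}+1-\eta}.$$
This function is smooth on $[0,1]^2$, and $\Delta(t,0)=(1-\eta)/(1-\eta+\rho t)\le1$. Given $j$, the sample $Y_{i_k}$ falls in the union with probability
$$\alpha_k+\zeta_k(1-\eta)(1-\alpha_k),\qquad\alpha_k=r_k\rho/N.\tag{A.12}$$

In the next two steps, $N\to\infty$ with $m$ and $\rho$ fixed, and implied constants may depend on $m$ and $\rho$. In particular, $\Delta_k=\Delta(k/N,0)+O(1/k)$.

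<u>Step 5</u> (expectation of conditional variance) By (A.12), the $k$th summand of N2 has conditional variance at most $\Delta_k^2(\alpha_k+\eta\zeta_k)$. Since $E(r_k)=mk/N$ and $E(\zeta_k)=m/N$,
$$\limsup_N N^2E_P\{\operatorname{var}(\hat I_{N2}\mid j)\}\le m(\rho/2+\eta).\tag{A.13}$$
Using the exact Bernoulli variances with the full set of proposals gives
$$\lim_NN^2\operatorname{var}(\hat I_{N3})=m\,\Delta(1,0)^2\{\rho+\eta(1-\eta)\}\ge m\rho\,\Delta(1,0)^2.\tag{A.14}$$

<u>Step 6</u> (variance of conditional expectation) The average of $E_i(1/\xi_a)$ over $i\in a$ is 1. So (A.12) gives
$$N\{1-E(\hat I_{N2}\mid j)\}=\sum_{k=1}^N(\zeta_k-r_k/k)\,\Delta_k(1-\eta)(1-\alpha_k).\tag{A.15}$$
Put
$$d(t)=(1-\eta)\Delta(t,0),\qquad f(t)=d(t)-\int_t^1\frac{d(v)}v\,dv.$$
The function $f$ does not depend on $m$, and $tf'(t)=td'(t)+d(t)$ is bounded.

Let $K_i$ be the position of $i$, as before, and let $K_*=\min_{i\le m}K_i$. The terms of (A.15) with $k<K_*$ vanish. In the others, $\Delta_k(1-\eta)(1-\alpha_k)=d(k/N)+O(1/k)$. Hence (A.15) equals
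$$\sum_{i=1}^m\Big\{d(K_i/N)-\sum_{k=K_i}^N\frac{d(k/N)}k\Big\}+O(1/K_*)=\sum_{i=1}^mf(K_i/N)+O(1/K_*),$$
where the last equality uses the monotonicity of $d(v)/v$.

Draw the times of the non-special indices from one infinite sequence. By the strong law of large numbers, the last expression converges almost surely to $\sum_rf(Z_r)$. Its fourth moments are bounded, because each $K_i$ is uniform on $\{1,\dots,N\}$ and $|f(t)|\le1+|\log t|$. Therefore
$$\lim_NN^2\operatorname{var}_P\{E(\hat I_{N2}\mid j)\}=\operatorname{var}\Big\{\sum_{r=1}^mf(Z_r)\Big\}.\tag{A.16}$$

<u>Step 7</u> (unconditional variance) By (4), (A.13), (A.14) and (A.16),
$$\limsup_N\frac{\operatorname{var}_P(\hat I_{N2})}{\operatorname{var}(\hat I_{N3})}\le\frac1{\Delta(1,0)^2}\Big[\frac12+\rho+\frac{\operatorname{var}\{\sum_rf(Z_r)\}}{m\rho}\Big].$$
We have $\Delta(1,0)\to1$ as $\rho\to0$. Choose $\rho$ small and then, by (A.11), $m$ large. The right side is then less than $1/2+\varepsilon$. □
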